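\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Mean-Square Approximate Controllability of Time-Fractional Schr\"odinger Equations with Random Diffusivity:\\ Two Logarithmic Integral Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

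\begin{document}
\maketitle

\begin{abstract}
We consider the Caputo Schr\"odinger equation of order $\alpha\in(0,1)$ on a bounded Lipschitz domain, with a real random diffusivity $\xi$. We ask whether one deterministic control can make the random state itself small, and not only its average. If the law of $\xi$ satisfies two logarithmic integral conditions at the origin, we prove approximate controllability in $L^q(\Omega)$, $1\le q<\infty$, in any time and from any set of positive measure. The conditions are also necessary when the control region misses an open set, the law is regular at the origin (a density monotone on each side suffices), and $\xi$ is either positive or heavy-tailed on both sides. If one of them then fails, no initial state that is nonzero outside the closure of the control region can be driven arbitrarily close to zero in $L^1(\Omega)$. For densities behaving like $e^{-|x|^{-\theta}}$ at the origin, the critical exponent is $1/2$ in the positive case and $1$ in the symmetric heavy-tailed case. The normal, Cauchy, exponential and log-normal laws all fail, although approximate controllability in probability holds whenever $\PP(\xi=0)=0$. For positive $\xi$ with bounded density, we compute the least mean square error exactly. For sign-changing laws without heavy tails, the classification is partial.
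\end{abstract}

\section{Introduction}

Schr\"odinger equations with a fractional time derivative were proposed in \cite{Naber,Achar} as models of quantum evolution with memory. B\'arcena-Petisco, Chorfi, Et-tahri and Maniar \cite{BCEM} studied their control when the diffusivity is random:
\begin{equation}\label{sys}
\begin{cases}
\partial^\alpha_{0,t}y-\xi\ii\Delta y=\mathbf 1_{G_0}u & \text{in }(0,T)\times G,\\
y=0 & \text{on }(0,T)\times\partial G,\\
y(0)=y_0 & \text{in }G.
\end{cases}
\end{equation}
Throughout, $\partial^\alpha_{0,t}$ is the Caputo derivative of order $\alpha\in(0,1)$, $G\subset\R^d$ is a bounded connected Lipschitz domain, and $G_0\subset G$ has positive measure. The real random variable $\xi$ is defined on $(\Omega,\mathcal F,\PP)$ and has law $\mu$. The datum $y_0\in L^2(G)$ and the control $u\in L^\infty((0,T)\times G_0)$ are deterministic.

Let $A=-\Delta$ be the Dirichlet Laplacian. When $\xi$ takes the value $x\in\R$, the final state is
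\begin{equation}\label{sol}
y(T;x;y_0;u)=E_{\alpha,1}(-\ii xT^\alpha A)y_0+\int_0^T s^{\alpha-1}E_{\alpha,\alpha}(-\ii xs^\alpha A)\mathbf 1_{G_0}u(T-s)\dd s,
\end{equation}
where $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$; see \cite[Section 2.2]{BCEM}.

By \cite[Theorem 3.1]{BCEM}, if $y_0\neq0$, the state \eqref{sol} vanishes for at most countably many $x$. That paper therefore turns to the control of $\E\,y(T)$. However, a small average says nothing about the state that is actually realized. We ask the intermediate question:
\begin{center}
\emph{For which laws is $\inf_u\E\|y(T;\xi;y_0;u)\|^2=0$, and what is the infimum otherwise?}
\end{center}
No bound is imposed on the control, so one might expect the infimum to vanish as soon as $\PP(\xi=0)=0$. This is true for convergence in probability (Corollary \ref{cor:prob}), but false for moments. Set
\[
m_\pm(x)=\PP(0\le\pm\xi\le x),\qquad x>0.
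\]
With $\log0=-\infty$, the relevant conditions are
\begin{align}
&\int_0^1\frac{\log m_+(x)}{\sqrt x}\dd x=\int_0^1\frac{\log m_-(x)}{\sqrt x}\dd x=-\infty,\tag{$\mathrm K_{1/2}$}\label{Kh}\\
&\int_0^1\log\big(m_+(x)\,m_-(x)\big)\dd x=-\infty.\tag{$\mathrm K_1$}\label{K1}
\end{align}
They have the form of Krein's integrals for the Stieltjes and Hamburger moment problems of $1/\xi$; see \cite{Lin}. Condition \eqref{K1} is automatic if $\xi>0$.

For every law, these two conditions imply approximate controllability in $L^q(\Omega)$, even to random targets (Theorem \ref{thm:pos}). Conversely, suppose that $G_0$ misses an open subset of $G$ and that the law is regular in the sense of Definition \ref{def:reg}. Then \eqref{Kh} is necessary, and so is \eqref{K1} if the law is heavy-tailed (Theorem \ref{thm:neg}). For regular laws that are positive or heavy-tailed, this gives a criterion that does not depend on $\alpha$, $T$, $q$ or the geometry (Corollary \ref{cor:char}). The hypothesis on the tails cannot be dropped (Theorem \ref{thm:gap}). For bounded densities, Theorem \ref{thm:res} evaluates the infimum when \eqref{K1} holds, and gives its large-time behavior when the density has one-sided limits at $0$.

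The proofs start from one observation. Take the $n$-th Fourier coefficient of the state from the realization $x=\eta/\lambda_n$, where $\lambda_n$ is the $n$-th eigenvalue of $A$. The function assembled from these coefficients does not depend on the control outside $G_0$. Whether this invariant is visible in $L^q(\Omega)$ is a question of quasi-analyticity in space, which leads to \eqref{Kh}. The assembled function is also bounded and holomorphic for $\eta$ in a half-plane, which leads to \eqref{K1}.

Section \ref{sec2} contains the definitions and a duality result. Section \ref{sec3} establishes the two obstructions, and Section \ref{sec4} computes the residual error. The positive results and the criterion are in Section \ref{sec5}. Section \ref{sec6} describes what remains open.

\subsection*{State of the art on averaged and ensemble controllability}

Averaged control was introduced in \cite{Zuazua} and developed for PDEs in \cite{LZ}. For the heat equation, \cite{BZ} showed that null controllability of the average depends on the flatness of the density at the origin. The Schr\"odinger equation is treated in \cite{BE} for $\alpha=1$ and in \cite{BCEM} for $\alpha<1$, with results on the average and on exact simultaneous control. More recently, \cite{CEM} used Davies--Gaffney estimates to disprove null controllability of the Caputo heat equation by localized bounded controls. It also refutes an estimate on which the Rademacher example of \cite[Section 5]{BCEM} relies. We use neither that example nor its consequences.

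Approximate control of all realizations by one input is known as ensemble controllability. In finite dimension, see \cite{DS,MCL}, where parameters that share an eigenvalue play a central role, and \cite{LoZ} for the link with averaged control. The closest work on PDEs that we know is \cite{DL}, on parameter-dependent parabolic equations. For $\xi$ in a compact subset of $(0,\infty)$, our positive result is of the kind expected from this literature. Our contribution concerns laws that reach the degenerate value $0$, for which infinitely many modes resonate. To our knowledge, the two obstructions, the matching sufficient conditions and the residual formula are new.

Several tools are borrowed. Time analyticity followed by a Laplace transform is the method of \cite{FY} for a single fractional equation. Quasi-analyticity is used for the control of a single diffusive equation in \cite{AM}. We also rely on a construction of Ingham \cite{Ingham} and a uniqueness theorem of Beurling \cite{Koosis}.

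\subsection*{Notational setting}

The space variable is omitted, and $x$ always denotes a value of the diffusivity. The norm and inner product of $L^2(G)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the latter being linear in its first argument. Functions on $G_0$ are extended by zero. The eigenvalues of $A$ are $0<\lambda_0\le\lambda_1\le\cdots$, with orthonormal eigenfunctions $e_n$, and $\hat v_n=\langle v,e_n\rangle$. We write $\mathcal P_\lambda$ for the projection onto the modes with $\lambda_n\le\lambda$, and $\mathcal P_\lambda^\perp=I-\mathcal P_\lambda$.

The density of the absolutely continuous part of $\mu$ is denoted by $\rho$. We set $X_q=L^q(\R,\mu;L^2(G))$, and $q'$ is the exponent conjugate to $q$. A function $w:(0,\infty)\to[0,\infty)$ is an \emph{admissible weight} if it is nondecreasing and $\int_1^\infty w(k)k^{-2}\dd k<\infty$. Since $m_\pm$ are monotone, \eqref{Kh} and \eqref{K1} are unaffected by a change of the upper limit or by a dilation of $x$.

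\section{Miscellanea on fractional calculus and $L^q$-approximate control}\label{sec2}

\subsection{Fractional calculus}

\begin{lem}\label{lem:ML}
There is $\vartheta\in(0,\pi/2)$ such that, for $\beta\in\{1,\alpha\}$ and $\vartheta\le|\arg z|\le\pi$,
\begin{equation}\label{ML}
|E_{\alpha,\beta}(z)|\le\frac{C}{1+|z|},\qquad E_{\alpha,1}(z)=-\frac1{\Gamma(1-\alpha)z}+\mathcal O(|z|^{-2})\quad(|z|\to\infty).
\end{equation}
Moreover, for $p>0$, $\eta\in\R$ and $z\in\C$,
\begin{gather}
\int_0^\infty e^{-ps}s^{\alpha-1}E_{\alpha,\alpha}(\ii\eta s^\alpha)\dd s=\frac1{p^\alpha-\ii\eta},\label{Lap}\\
\int_0^Ts^{\alpha-1}E_{\alpha,\alpha}(zs^\alpha)\frac{(T-s)^{-\alpha}}{\Gamma(1-\alpha)}\dd s=E_{\alpha,1}(zT^\alpha).\label{Beta}
\end{gather}
\end{lem}

\begin{proof}
For \eqref{ML}, see \cite[Theorems 1.4 and 1.6]{Podlubny}. Termwise integration gives \eqref{Beta}, and gives \eqref{Lap} for large $p$. Both sides of \eqref{Lap} are holomorphic in $\re p>0$.
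\end{proof}

For $p\in\C$, define
\begin{equation}\label{Z}
\begin{gathered}
\mathcal E(p)=E_{\alpha,1}(-pT^\alpha),\qquad Y(p)=\int_0^Ts^{\alpha-1}E_{\alpha,\alpha}(-ps^\alpha)\mathbf 1_{G_0}u(T-s)\dd s,\\
Z(p)=\mathcal E(p)y_0+Y(p).
\end{gathered}
\end{equation}
These functions are entire, and they are bounded in $\re p\ge0$ by \eqref{ML}. The operator $A$ does not occur in \eqref{Z}, so \emph{$Y(p)$ vanishes outside $G_0$}. Writing $\hat y_n(x)=\langle y(T;x;y_0;u),e_n\rangle$, formula \eqref{sol} becomes
\begin{equation}\label{unfold}
\hat y_n(x)=\hat Z_n(\ii\lambda_nx).
\end{equation}

The part of the datum that lies in $G_0$ can always be removed.

\begin{lem}\label{lem:inside}
Let $f\in L^\infty(G_0)$ and $u_\varepsilon(t)=-\mathbf 1_{\{t>\varepsilon\}}t^{-\alpha}f/\Gamma(1-\alpha)$. As $\varepsilon\to0$, $y(T;x;y_0;u_\varepsilon)$ converges to $y(T;x;y_0-f;0)$ in $L^2(G)$, uniformly in $x\in\R$.
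\end{lem}

\begin{proof}
By \eqref{Beta} and \eqref{ML}, the difference has norm at most $C\|f\|\int_0^\varepsilon(T-t)^{\alpha-1}t^{-\alpha}\dd t$.
\end{proof}

\subsection{$L^q$-approximate controllability}

\begin{defn}
Let $1\le q<\infty$. System \eqref{sys} is \emph{$L^q$-approximately controllable} at time $T$ if
\[
\inf_u\E\|y(T;\xi;y_0;u)-y_1(\xi)\|^q=0\qquad\text{for all }y_0\in L^2(G)\text{ and }y_1\in X_q.
\]
\end{defn}

The following classes are needed only for the necessary conditions.

\begin{defn}\label{def:reg}
The law is \emph{regular} if there are $c\in(0,1]$ and $x_0>0$ such that
\[
\rho(\pm x)\ge c\,m_\pm(x)\qquad\text{for a.e. }x\in(0,x_0)\text{ and both signs.}
\]
A regular law is \emph{heavy-tailed} if, in addition, $\rho(x)\ge e^{-w_\infty(|x|)}$ for a.e. $|x|\ge x_0$ and some admissible weight $w_\infty$.
\end{defn}

An absolutely continuous law whose density is monotone near $0$ on each side is regular. Indeed, on each side either $m_\pm(x)\le x\rho(\pm x)$ for small $x$, or $\rho$ has a positive lower bound near $0$. A lower bound $c'e^{-|x|^\gamma}$ for $|x|\ge x_0$, with $c'>0$ and $0<\gamma<1$, gives heavy tails.

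Let $\mathcal R_q$ be the closure in $X_q$ of the functions $x\mapsto y(T;x;0;u)$. The system is $L^q$-approximately controllable exactly when $\mathcal R_q=X_q$. By the Hahn--Banach theorem, this means that no nonzero $h\in X_{q'}$ annihilates $\mathcal R_q$.

For $h\in X_{q'}$ and a bounded Borel function $\psi$ on $\R$, put
\[
h[\psi]=\int_\R\psi(xA)h(x)\dd\mu(x)\in L^2(G).
\]
Let $\sigma_n$ be the image of the complex measure $\hat h_n\mu$ under $x\mapsto\lambda_nx$. For $f\in L^2(G)$,
\begin{equation}\label{nu}
\langle h[\psi],f\rangle=\int_\R\psi\dd\nu_f,\qquad \nu_f=\sum_n\overline{\hat f_n}\,\sigma_n.
\end{equation}
The series converges in total variation, since $\sum_n|\hat f_n||\hat h_n(x)|\le\|f\|\|h(x)\|$.

\begin{prop}\label{prop:dual}
Suppose that $h\in X_{q'}$ annihilates $\mathcal R_q$.
\begin{enumerate}
\item[(i)] For every $t\ge0$, $h[e^{\ii t\,\cdot}]=0$ a.e. on $G_0$.
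\item[(ii)] If \eqref{K1} holds, then $h[\psi]=0$ a.e. on $G_0$ for every bounded Borel function $\psi$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Fix $f\in L^\infty(G_0)$. Testing with $u(t)=a(t)f$ for all $a\in L^\infty(0,T)$ gives
\[
\int_\R E_{\alpha,\alpha}(\ii\eta\tau)\dd\nu_f(\eta)=0,\qquad0<\tau<T^\alpha.
\]
By \eqref{ML}, the left side is holomorphic in $|\arg\tau|<\pi/2-\vartheta$. It therefore vanishes for all $\tau>0$. By \eqref{Lap} and Fubini's theorem, for all $p>0$,
\[
0=\int_\R\frac{\mathrm d\nu_f(\eta)}{p^\alpha-\ii\eta}=\int_0^\infty e^{-p^\alpha t}\int_\R e^{\ii t\eta}\dd\nu_f(\eta)\dd t.
\]
Hence $\int e^{\ii t\eta}\dd\nu_f(\eta)=0$ for $t\ge0$, and (i) follows from \eqref{nu}.

(ii) By the theorem of F. and M. Riesz, $\nu_f$ has a density $H$ in the Hardy space $H^1$ of a half-plane. Either $H=0$, or $\log|H|$ is locally integrable \cite[Chapter II]{Garnett}. By \eqref{K1}, one of the integrals $\int_0^1\log m_\pm$ diverges. We treat the sign $+$, the other being symmetric. H\"older's inequality gives
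\[
\int_0^r|H|\le\|f\|\int_{[0,r/\lambda_0]}\|h\|\dd\mu\le C\,m_+(r/\lambda_0)^{1/q}.
\]
By Jensen's inequality,
\[
2\int_{1/2}^1\log|H(rs)|\dd s\le\log\frac{2C}r+\frac1q\log m_+(r/\lambda_0).
\]
The integral of the right side over $r\in(0,1)$ is $-\infty$. Thus $\log|H|\notin L^1(0,1)$, and $\nu_f=0$.
\end{proof}

\section{Lack of $L^q$-approximate controllability}\label{sec3}

\begin{theorem}\label{thm:neg}
Assume that the law of $\xi$ is regular and that either
\begin{enumerate}
\item[(a)] \eqref{Kh} fails, or
\item[(b)] the law is heavy-tailed and \eqref{K1} fails.
\end{enumerate}
Let $y_0\in L^2(G)$ be nonzero on a subset of positive measure of $G\setminus\overline{G_0}$. Then, for all $\alpha\in(0,1)$ and $T>0$,
\[
\inf_u\E\|y(T;\xi;y_0;u)\|>0.
\]
\end{theorem}

The proof uses three lemmas. The first is Ingham's construction \cite{Ingham}.

\begin{lem}\label{lem:Ing}
Let $w$ be an admissible weight and $\delta>0$. There is an even $C^\infty$ probability density $b$, supported in $[-\delta,\delta]$, such that $\big|\int b(s)e^{\ii sk}\dd s\big|\le Ce^{-w(|k|)}$ for real $k\ne0$.
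\end{lem}

\begin{proof}
We may increase $w$ so that it is unbounded. For $j\ge1$, let $k_j=\inf\{k\ge1:w(k)\ge j\}$. Then $\sum_j1/k_j\le\int_1^\infty w(k)k^{-2}\dd k$, so $\sum_{j>N}e/k_j\le\delta/2$ for some $N$. Consider the sum of independent variables uniformly distributed on $[-e/k_j,e/k_j]$, $j>N$. Its characteristic function is
\[
\prod_{j>N}\frac{\sin(ek/k_j)}{ek/k_j}.
\]
For $k\ge1$, each factor with $j\le w(k)$ has modulus at most $1/e$. The product therefore has modulus at most $e^{N+1-w(k)}$. It remains to convolve the law of the sum with an even mollifier supported in $[-\delta/2,\delta/2]$.
\end{proof}

\begin{lem}\label{lem:test}
Let $y_0$ be as in Theorem \ref{thm:neg}. There are $\ell,K>0$ with the following property. For every admissible weight $w$, there is $g\in D(A)$ such that
\[
\dist(\supp g,G_0)\ge\ell,\qquad|\langle y_0,g\rangle|\ge1,\qquad\|Ag\|\le K,
\]
and, with a constant $C_w$ independent of $u$,
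\begin{equation}\label{CS}
\sum_n\lambda_ne^{w(\sqrt{\lambda_n})}|\hat g_n|\;\E|\hat y_n(\xi)|\le C_w\,\E\|y(T;\xi;y_0;u)\|.
\end{equation}
\end{lem}

\begin{proof}
Let $U=G\setminus\overline{G_0}$, and choose $\phi\in C_c^\infty(U)$ with $\langle y_0,\phi\rangle=2$. Put $2\ell=\dist(\supp\phi,\R^d\setminus U)$ and $K=\|A\phi\|$. For $\delta\le\ell$, take $b$ from Lemma \ref{lem:Ing} and set
\[
g=\int b(s)\cos(s\sqrt A)\phi\dd s.
\]
Finite speed of propagation for the wave equation gives the support condition. We have $\|Ag\|\le K$ and $\|g-\phi\|\le\delta^2K/2$, so $|\langle y_0,g\rangle|\ge1$ for small $\delta$. Finally, $\lambda_ne^{w(\sqrt{\lambda_n})}|\hat g_n|\le C\lambda_n|\hat\phi_n|$, which is square summable. The Cauchy--Schwarz inequality inside the expectation gives \eqref{CS}.
\end{proof}

The third lemma is the Davies--Gaffney estimate for complex times; see \cite[Sections 2 and 3]{CS}.

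\begin{lem}\label{lem:DG}
If $f,g\in L^2(G)$ have supports at distance at least $\ell$, then
\[
|\langle e^{-A/p}f,g\rangle|\le e^{-\ell^2\re p/4}\|f\|\|g\|,\qquad\re p>0.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:neg}(a)]
Suppose that the integral of $x^{-1/2}\log m_+(x)$ converges; the other sign is symmetric. The function $w_0=-\log(c\,m_+)$ is finite, nonnegative and nonincreasing, and $\rho\ge e^{-w_0}$ a.e. on $(0,x_0)$. Put $a=\lambda_0x_0/2$ and $w(k)=w_0(a/k^2)$. This weight is admissible, because
\[
\int_1^\infty\frac{w(k)}{k^2}\dd k=\frac1{2\sqrt a}\int_0^a\frac{w_0(x)}{\sqrt x}\dd x.
\]
Take $g$ from Lemma \ref{lem:test}. Since $\langle Y(\ii\eta),g\rangle=0$, formulas \eqref{Z} and \eqref{unfold} give, for every control,
\[
\mathcal E(\ii\eta)\langle y_0,g\rangle=\sum_n\hat y_n(\eta/\lambda_n)\,\overline{\hat g_n},\qquad\eta\in\R.
\]
Integrating the modulus over $(a,2a)$, we obtain
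\[
\int_a^{2a}|\mathcal E(\ii\eta)|\dd\eta\le\sum_n\lambda_n|\hat g_n|\int_{a/\lambda_n}^{2a/\lambda_n}|\hat y_n(x)|\dd x\le\sum_n\lambda_ne^{w(\sqrt{\lambda_n})}|\hat g_n|\;\E|\hat y_n(\xi)|.
\]
The left side is positive and independent of $u$. We conclude by \eqref{CS}.
\end{proof}

Under (b), the law may be too flat for any compactly supported $g$ to work in this argument. We use instead a contour integral in $p$, with a different contour for each mode.

\begin{proof}[Proof of Theorem \ref{thm:neg}(b)]
Now let $w_0=-\log(c\,m_+m_-)$. It is nonnegative, nonincreasing and integrable on $(0,1)$, and
\begin{equation}\label{minor}
\rho(x)\ge e^{-W(|x|)}\quad\text{for a.e. }x\in\R,\qquad W=w_0+w_\infty.
\end{equation}
Let $0<\tau\le\min(1,\ell^2/4)$, to be fixed in Step 2. The weight
\[
w(k)=w_0\big(1/(8\sqrt\tau\,k)\big)
\]
is admissible because $w_0\in L^1(0,1)$. Take the corresponding $g$ from Lemma \ref{lem:test}. Next, take $b$ from Lemma \ref{lem:Ing} for the weight $w_\infty(\cdot/\lambda_0)$ and $\delta=\tau/2$. The entire function $\chi(p)=\int b(t)e^{p(t+\tau/2)}\dd t$ satisfies $\chi(0)=1$ and
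\begin{equation}\label{chi}
|\chi(p)|\le\min(1,C|p|^{-2})\,e^{\tau\max(\re p,0)},\qquad|\chi(\ii\lambda_nx)|\le Ce^{-w_\infty(|x|)}.
\end{equation}
Define
\[
L=\frac1{2\pi\ii}\int_{\re p=R}\chi(p)\,\langle e^{-A/p}Z(p),g\rangle\dd p.
\]
By Cauchy's theorem, the contributions of $Y(p)$ and of $\mathcal E(p)y_0$ to $L$ are each independent of $R>0$.

\medskip
\textbf{Step 1.} \emph{The control does not contribute to $L$.} By Lemma \ref{lem:DG} and \eqref{chi}, the contribution of $Y$ is $\mathcal O(R^{-1}e^{(\tau-\ell^2/4)R})$. Letting $R\to\infty$ shows that it is zero.

\medskip
\textbf{Step 2.} \emph{A lower bound for $|L|$.} Let $\kappa=T^{-\alpha}/\Gamma(1-\alpha)$. From \eqref{ML} and $|e^{-\lambda/p}-1|\le\lambda/|p|$, we get
\[
\Big|\mathcal E(p)\langle e^{-A/p}y_0,g\rangle-\frac\kappa p\langle y_0,g\rangle\Big|\le\frac{C_1}{|p|^2},\qquad\re p\ge1.
\]
The constant $C_1$ depends only on $\alpha$, $T$, $\lambda_0$, $K$ and $\|y_0\|$, and not on $\tau$. Moving the line to the left gives $\frac1{2\pi\ii}\int_{\re p=R}\chi(p)p^{-1}\dd p=1$. On the line $\re p=1/\tau$ we have $|\chi|\le e$. Therefore
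\[
|L-\kappa\langle y_0,g\rangle|\le eC_1\tau/2.
\]
We fix $\tau$ so that also $eC_1\tau\le\kappa$. Then $|L|\ge\kappa/2$.

\medskip
\textbf{Step 3.} \emph{An upper bound for $|L|$.} From now on, constants are independent of $n$ and $u$. Expanding in eigenfunctions and substituting $p=\lambda_nz$ gives
\[
L=\frac1{2\pi\ii}\sum_n\lambda_n\overline{\hat g_n}\,L_n,\qquad L_n=\int_{\re z=1}\chi(\lambda_nz)e^{-1/z}\hat Z_n(\lambda_nz)\dd z.
\]
Put $r_n=1/(4\sqrt{\tau\lambda_n})$, so that $w_0(r_n/2)=w(\sqrt{\lambda_n})$. We claim that
\begin{equation}\label{Ln}
|L_n|\le Ce^{w_0(r_n/2)}\,\E|\hat y_n(\xi)|.
\end{equation}
For any $r\in[r_n,2r_n]$, we may deform the line into the two rays $\{\ii x:|x|\ge r\}$ and the half-circle $\{|z|=r,\ \re z\ge0\}$. On the rays, $|e^{-1/z}|=1$, and \eqref{minor} and \eqref{chi} give $|\chi(\ii\lambda_nx)|\le Ce^{w_0(r_n)}\rho(x)$. By \eqref{unfold}, the contribution of the rays satisfies \eqref{Ln}.

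For the half-circle, consider the Poisson integral
\[
P[W](z)=\frac1\pi\int_\R\frac{\re z}{|z-\ii x|^2}W(|x|)\dd x,\qquad\re z>0.
\]
It is finite because $w_0\in L^1(0,1)$ and $w_\infty$ is admissible. Let $\Phi$ be holomorphic in $\re z>0$ with $|\Phi|=e^{-P[W]}$. The function $F_n(z)=\Phi(z)\hat Z_n(\lambda_nz)$ is bounded and holomorphic, so it is the Poisson integral of its boundary values. Hence, for every $a>0$,
\begin{equation}\label{H1}
\int_\R|F_n(a+\ii x)|\dd x\le\int_\R|\hat y_n(x)|e^{-W(|x|)}\dd x\le\E|\hat y_n(\xi)|.
\end{equation}

Let $S_n=\{r_n\le|z|\le2r_n,\ \re z>0\}$. On $S_n$ we have $\tau\lambda_n\le1/(4|z|^2)$, so
\begin{equation}\label{gain}
|\chi(\lambda_nz)e^{-1/z}|\le\exp\Big(-\frac34\,\frac{\re z}{|z|^2}\Big).
\end{equation}
The function $P[w_\infty]$ is bounded on the bounded set $\bigcup_nS_n$, since $w_\infty(|x|)$ is locally bounded and Poisson integrable. For $P[w_0]$, split the integral at $|x|=r_n/2$. On the inner part, $|z-\ii x|\ge|z|/2$. Thus
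\begin{equation}\label{loss}
P[w_0](z)\le w_0(r_n/2)+\frac{\re z}{|z|^2}\cdot\frac8\pi\int_0^{r_n/2}w_0,\qquad z\in S_n.
\end{equation}
For all but finitely many $n$, we have $\frac8\pi\int_0^{r_n/2}w_0\le\frac34$, and \eqref{gain} absorbs the last term of \eqref{loss}. For the remaining $n$, that term is bounded on $S_n$. Consequently,
\[
|\chi(\lambda_nz)e^{-1/z}\hat Z_n(\lambda_nz)|\le Ce^{w_0(r_n/2)}|F_n(z)|,\qquad z\in S_n.
\]
By \eqref{H1}, the area integral of $|F_n|$ over $S_n$ is at most $2r_n\E|\hat y_n(\xi)|$. So for some $r\in[r_n,2r_n]$, the integral of $|F_n|$ over the half-circle of radius $r$ is at most $2\E|\hat y_n(\xi)|$. This choice of $r$ proves \eqref{Ln}.

Combining Step 2 with \eqref{Ln} and \eqref{CS}, we obtain $\kappa/2\le C\,\E\|y(T;\xi;y_0;u)\|$.
\end{proof}

\begin{rmk}
Suppose that the law satisfies the hypotheses of Theorem \ref{thm:neg} and that $\partial G_0$ has measure zero. By Lemma \ref{lem:inside} and density, the data that can be driven arbitrarily close to zero in $L^q(\Omega)$ are then exactly those of $L^2(G_0)$. Case (a) covers the normal, Cauchy, Laplace, exponential, chi-square and log-normal laws, and the uniform law on any interval whose closure contains $0$.
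\end{rmk}

\section{The residual mean square error}\label{sec4}

In this section, $\xi$ is absolutely continuous with a bounded density $\rho$. We study
\[
\mathscr V_T(y_0)=\inf_u\E\|y(T;\xi;y_0;u)\|^2.
\]
For $\eta\in\R$, define
\[
N_\eta(v)^2=\sum_n\frac{\rho(\eta/\lambda_n)}{\lambda_n}|\hat v_n|^2,\qquad d_\eta(y_0)=\inf_{f\in L^2(G_0)}N_\eta(y_0-f).
\]
These quantities involve neither $\alpha$ nor $T$.

\begin{theorem}\label{thm:res}
Let $\xi$ have a bounded density, and let $y_0\in L^2(G)$.
\begin{enumerate}
\item[(i)] We have
\[
\mathscr V_T(y_0)\ge\int_\R|E_{\alpha,1}(\ii\eta T^\alpha)|^2\,d_\eta(y_0)^2\dd\eta.
\]
Equality holds under \eqref{K1}, and in particular if $\xi>0$.
\item[(ii)] If the one-sided limits $\rho(0^\pm)$ exist, then
\[
\lim_{T\to\infty}T^\alpha\mathscr V_T(y_0)=\big(\rho(0^+)+\rho(0^-)\big)\Big(\int_0^\infty|E_{\alpha,1}(\ii s)|^2\dd s\Big)\inf_{f\in L^2(G_0)}\|A^{-1/2}(y_0-f)\|^2.
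\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $N_\eta(v)\le C\|v\|$, and that $|\mathcal E(\ii\eta)|=|E_{\alpha,1}(\ii\eta T^\alpha)|$ is even and square integrable in $\eta$.

(i) Substituting $\eta=\lambda_nx$ in each term and using \eqref{unfold}, we find
\begin{equation}\label{Pars}
\E\|y(T;\xi;y_0;u)\|^2=\int_\R N_\eta\big(\mathcal E(\ii\eta)y_0+Y(\ii\eta)\big)^2\dd\eta.
\end{equation}
Since $Y(\ii\eta)\in L^2(G_0)$, the inequality follows.

Assume \eqref{K1}. By Proposition \ref{prop:dual}(ii), the function $x\mapsto\psi(xA)f$ belongs to $\mathcal R_2$ for every bounded Borel $\psi$ and every $f\in L^2(G_0)$. Let $(f_j)$ be dense in $L^2(G_0)$. Partition $\R$ into Borel sets $B_1,\dots,B_J$ such that, for $\eta\in B_j$, the index $j$ minimizes $N_\eta(y_0-f_j)$ among $1,\dots,J$. Put $\psi_j(\eta)=\mathcal E(\ii\eta)\mathbf 1_{B_j}(\eta)$. Subtracting $\sum_j\psi_j(xA)f_j\in\mathcal R_2$ from the free state and computing as in \eqref{Pars} gives
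\[
\mathscr V_T(y_0)\le\int_\R|\mathcal E(\ii\eta)|^2\min_{j\le J}N_\eta(y_0-f_j)^2\dd\eta.
\]
Dominated convergence as $J\to\infty$ yields equality.

(ii) By (i), Lemma \ref{lem:inside} and \eqref{Pars}, for every $f\in L^\infty(G_0)$,
\[
\int_\R|E_{\alpha,1}(\ii s)|^2d_{sT^{-\alpha}}(y_0)^2\dd s\le T^\alpha\mathscr V_T(y_0)\le\int_\R|E_{\alpha,1}(\ii s)|^2N_{sT^{-\alpha}}(y_0-f)^2\dd s.
\]
As $\eta\to0^\pm$, we have $\rho(\eta/\lambda_n)\to\rho(0^\pm)$ uniformly in $n$. Hence
\[
N_\eta(v)^2=\big(\rho(0^\pm)+o(1)\big)\|A^{-1/2}v\|^2
\]
uniformly in $v$. Let $T\to\infty$ by dominated convergence, and then take the infimum over $f$.
\end{proof}

\begin{exa}
In (ii), suppose that $\rho(0^+)+\rho(0^-)>0$, as for a normal law, and that $y_0\ne0$. The uncontrolled mean square has the same asymptotics with $f=0$. Hence
\[
\lim_{T\to\infty}\frac{\mathscr V_T(y_0)}{\E\|y(T;\xi;y_0;0)\|^2}=\frac{\inf_{f\in L^2(G_0)}\|A^{-1/2}(y_0-f)\|^2}{\|A^{-1/2}y_0\|^2},
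\]
which depends on neither $\alpha$ nor the law. Take $G=(0,1)$, $G_0=(a,1)$ and $y_0=1$. By duality, the numerator is $\|1\|_{H^{-1}(0,a)}^2=a^3/12$, so the limit is $a^3$. Unlimited control on half of the interval thus leaves, asymptotically, one eighth of the uncontrolled mean square.
\end{exa}

\section{$L^q$-approximate controllability}\label{sec5}

The main positive result requires no regularity of the law.

\begin{theorem}\label{thm:pos}
Let $\xi$ be any real random variable satisfying \eqref{Kh} and \eqref{K1}. Then \eqref{sys} is $L^q$-approximately controllable for all $\alpha\in(0,1)$, $T>0$ and $1\le q<\infty$, from any set $G_0$ of positive measure.
\end{theorem}

We use the following form of Beurling's quasi-analyticity theorem for $L^p$ approximation \cite[Chapter VII, \S B.5]{Koosis}.

\begin{lem}[Beurling]\label{lem:Beu}
Let $I$ be a compact interval, $D\subset\C$ an open neighborhood of $I$, and $\phi\in L^2(I)$. Define the nondecreasing function $M$ by
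\[
e^{-M(a)}=\inf\big\{\|\phi-F\|_{L^2(I)}:F\text{ holomorphic in }D,\ |F|\le e^a\big\}.
\]
If $\int_1^\infty M(a)a^{-2}\dd a=\infty$ and $\phi$ vanishes on a set of positive measure, then $\phi=0$ a.e.
\end{lem}

\begin{lem}\label{lem:UC}
Let $v\in L^2(G)$ satisfy $\int_1^\infty k^{-2}\log\|\mathcal P_{k^2}^\perp v\|\dd k=-\infty$. If $v$ vanishes on a set of positive measure, then $v=0$.
\end{lem}

\begin{proof}
Assume that $\|v\|\le1$. Put $v_j=\mathcal P_{4^j}v$ and $\varepsilon_j=\|v-v_j\|$. If some $\varepsilon_j$ vanishes, then $v$ is real analytic and the claim follows. Otherwise, monotonicity gives $\sum_j2^{-j}\log\varepsilon_j=-\infty$.

Fix a closed cube $Q\subset G$. The function $\cosh(s\sqrt A)v_j$ is harmonic in $G\times\{|s|<1\}$, with $L^2$ norm at most $\sqrt2\,e^{2^j}$. By the interior estimates for harmonic functions, $v_j$ extends holomorphically to a complex neighborhood of $Q$, where $|v_j|\le Ce^{2^j}$. The neighborhood and $C$ do not depend on $j$.

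Consider the segments $I$ that cross $Q$ parallel to a given edge. The sum $\sum_j4^{-j}\varepsilon_j^{-2}\|v-v_j\|_{L^2(I)}^2$ has a finite integral in the transverse variables. So, for almost every $I$,
\[
\|v-v_j\|_{L^2(I)}\le C_I2^j\varepsilon_j\qquad\text{for all }j.
\]
For $\phi=v|_I$, this gives $M(2^{j+1})\ge-\log(C_I2^j\varepsilon_j)$ for large $j$. Hence the integral in Lemma \ref{lem:Beu} diverges. On almost every $I$, therefore, $v$ is either zero a.e. or nonzero a.e.

It follows that the indicator of $\{v=0\}$ is, up to null sets, independent of each variable in $Q$. It is thus a.e. constant on $Q$. Since $G$ is connected, it is a.e. constant on $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $h\in X_{q'}$ annihilate $\mathcal R_q$. Let $\psi$ be the indicator of a Borel subset of $[0,R]$. By \eqref{K1} and Proposition \ref{prop:dual}(ii), $h[\psi]$ vanishes on $G_0$.

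The operator $\mathcal P_{k^2}^\perp\psi(xA)$ is zero unless $0\le x\le R/k^2$. By H\"older's inequality,
\[
\|\mathcal P_{k^2}^\perp h[\psi]\|\le\|h\|_{X_{q'}}\,m_+(R/k^2)^{1/q}.
\]
Moreover, by \eqref{Kh},
\[
\int_1^\infty\frac{\log m_+(R/k^2)}{k^2}\dd k=\frac1{2\sqrt R}\int_0^R\frac{\log m_+(x)}{\sqrt x}\dd x=-\infty.
\]
Lemma \ref{lem:UC} gives $h[\psi]=0$, that is, $\int\psi\dd\sigma_n=0$ for all $n$. The same argument applies on $[-R,0]$. Since $R$ is arbitrary, every $\sigma_n$ vanishes, and $h=0$.
\end{proof}

\begin{cor}\label{cor:char}
Let $G\setminus\overline{G_0}\ne\emptyset$. Assume that the law of $\xi$ is regular, and that either $\xi>0$ almost surely or the law is heavy-tailed. The following are equivalent.
\begin{enumerate}
\item[(i)] Conditions \eqref{Kh} and \eqref{K1} hold.
\item[(ii)] The system is $L^q$-approximately controllable for all $\alpha\in(0,1)$, $T>0$ and $1\le q<\infty$.
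\item[(iii)] For some $\alpha\in(0,1)$, some $T>0$ and some $y_0$ that is not a.e. zero on $G\setminus\overline{G_0}$, we have $\inf_u\E\|y(T;\xi;y_0;u)\|=0$.
\end{enumerate}
For positive $\xi$, (i) reduces to $\int_0^1x^{-1/2}\log\PP(\xi\le x)\dd x=-\infty$. For symmetric $\xi$, it reduces to $\int_0^1\log\PP(|\xi|\le x)\dd x=-\infty$.
\end{cor}

\begin{proof}
Theorem \ref{thm:pos} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Theorem \ref{thm:neg} gives (iii)$\Rightarrow$(i), since \eqref{K1} is automatic for $\xi>0$. For symmetric laws, \eqref{K1} implies \eqref{Kh}.
\end{proof}

The obstructions disappear if the error may be large on an event of small probability.

\begin{cor}\label{cor:prob}
Assume only that $\PP(\xi=0)=0$. For every $y_0\in L^2(G)$, every Borel map $y_1:\R\to L^2(G)$ and every $\varepsilon>0$, there is a control such that
\[
\PP\big(\|y(T;\xi;y_0;u)-y_1(\xi)\|>\varepsilon\big)<\varepsilon.
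\]
\end{cor}

\begin{proof}
We may assume $\varepsilon<1$. For small $\delta$, the set $B=\{x:|x|\ge\delta,\ \|y_1(x)\|\le1/\delta\}$ satisfies $\mu(B)>1-\varepsilon/2$. The law $\mu$ conditioned on $B$ satisfies \eqref{Kh} and \eqref{K1}. Apply Theorem \ref{thm:pos} to this law, and use Markov's inequality.
\end{proof}

\begin{rmk}
Theorem \ref{thm:pos} is false for $\alpha=1$, even with $G_0=G$. Let $\PP(\xi=j)$ be proportional to $j^{-2}$ on $\mathbb Z\setminus\{0\}$, and let $\lambda_0T<2\pi$. Choose a nonzero smooth function $\sum_{j\ne0}c_je^{\ii js}$ that vanishes on $[0,\lambda_0T]$. Then $h(j)=c_je_0/\PP(\xi=j)$ is bounded and annihilates all states reachable from zero. For $\alpha<1$, the analytic continuation in Proposition \ref{prop:dual} excludes this.
\end{rmk}

Finally, we show that \eqref{K1} is not necessary without a hypothesis on the tails. We use the spectral inequality
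\begin{equation}\label{spec}
\|\mathcal P_\lambda v\|\le C_*e^{C_*\sqrt\lambda}\|\mathcal P_\lambda v\|_{L^2(G_0)},\qquad\lambda>0,\ v\in L^2(G).
\end{equation}
It holds for every $G_0$ of positive measure if $G$ is Lipschitz and locally star-shaped \cite[Theorems 3 and 5]{AEWZ}.

\begin{theorem}\label{thm:gap}
Let $G$ be also locally star-shaped. Suppose that $\supp\mu\ne\R$ and that $\sqrt x\log\PP(|\xi|\le x)\to-\infty$ as $x\to0^+$. Then the conclusion of Theorem \ref{thm:pos} holds.
\end{theorem}

\begin{proof}
Let $h\in X_{q'}$ annihilate $\mathcal R_q$. For $t>0$ and $\zeta$ in the strip $\Sigma=\{|\im\zeta|<1/8\}$, consider the Gaussian wave packet
\[
\psi_{t,\zeta}(\eta)=e^{\ii t(\eta-\zeta)-t(\eta-\zeta)^2/2}=\frac1{\sqrt{2\pi t}}\int_\R e^{\ii s(\eta-\zeta)}e^{-(s-t)^2/(2t)}\dd s.
\]

\textbf{Step 1.} Fix $R>1$, and let $|\re\zeta|\le R-1$ and $t\ge1$. We show that $v=h[\psi_{t,\zeta}]$ satisfies $\|v\|\le C_Re^{-t/8}$.

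By Proposition \ref{prop:dual}(i), only $s<0$ contributes to $v$ on $G_0$. For such $s$, we have $(s-t)^2/(2t)\ge t/2+|s|$ and $|e^{-\ii s\zeta}|\le e^{|s|/8}$. Thus $\|v\|_{L^2(G_0)}\le Ce^{-t/2}$. Also,
\[
|\psi_{t,\zeta}(\eta)|\le e^{t/4-t(\eta-\re\zeta)^2/2}\le e^{-t/4}+e^{t/4}\mathbf 1_{\{|\eta|\le R\}}.
\]
Choose $\sqrt\lambda=t/(8C_*)$. By hypothesis, $\PP(|\xi|\le R/\lambda)$ decays faster than any exponential in $t$. Therefore
\[
\|\mathcal P_\lambda^\perp v\|\le C\big(e^{-t/4}+e^{t/4}\PP(|\xi|\le R/\lambda)^{1/q}\big)\le C_Re^{-t/4}.
\]
Since $\|\mathcal P_\lambda v\|_{L^2(G_0)}\le\|v\|_{L^2(G_0)}+\|\mathcal P_\lambda^\perp v\|$, the claim follows from \eqref{spec}.

\medskip
\textbf{Step 2.} Fix $n$. By Step 1, the function $\Psi(\zeta)=\int_0^\infty\int_\R\psi_{t,\zeta}\dd\sigma_n\dd t$ is holomorphic in $\Sigma$. Let $\mathcal C(\zeta)=\int(\eta-\zeta)^{-1}\dd\sigma_n(\eta)$. For $-1/8<\im\zeta<0$, the double integral converges absolutely, and
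\[
\int_0^\infty\psi_{t,\zeta}(\eta)\dd t=\frac{\ii}{\eta-\zeta}-\frac{\ii}{\eta-\zeta-2\ii}.
\]
Hence $\mathcal C(\zeta)=\mathcal C(\zeta+2\ii)-\ii\Psi(\zeta)$ for these $\zeta$. The set $\Sigma\setminus\supp\sigma_n$ is connected because $\supp\mu\ne\R$, so the identity holds throughout that set. Its right side is holomorphic in all of $\Sigma$. Thus $\mathcal C$ has no jump across $\R$, and the Stieltjes inversion formula gives $\sigma_n=0$. As $n$ is arbitrary, $h=0$.
\end{proof}

\begin{exa}
Let $G$ be locally star-shaped and $G\setminus\overline{G_0}\ne\emptyset$. Let $\xi$ have density proportional to $e^{-|x|^{-\theta}}/(1+x^2)$, with $\theta>0$. Then $\log m_\pm(x)\sim-x^{-\theta}$ as $x\to0$. For every $1\le q<\infty$, $L^q$-approximate controllability behaves as follows.
\begin{itemize}
\item With diffusivity $\xi$, it holds if and only if $\theta\ge1$.
\item With diffusivity $|\xi|$, it holds if and only if $\theta\ge1/2$.
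\item With $\xi$ conditioned on $|\xi|\le R$, it holds if $\theta>1/2$ and fails if $\theta<1/2$.
\end{itemize}
For $1/2<\theta<1$, controllability is therefore restored by removing the random sign, or by truncating the law at any level, however large.
\end{exa}

\section{Conclusion}\label{sec6}

For a diffusivity that is almost surely nonzero, one deterministic control can always bring the state of \eqref{sys} close to a target with high probability. Control of the moments of the error is more restrictive. For regular laws that are positive or heavy-tailed, and control regions that miss an open set, it is possible exactly when \eqref{Kh} and \eqref{K1} hold.

Two cases are not settled here. The first concerns regular sign-changing laws that satisfy \eqref{Kh} but not \eqref{K1} and are not heavy-tailed. Theorem \ref{thm:gap} covers only some of them. For instance, we do not know the answer for the density proportional to $\exp(-|x|^{-\theta}-x^2)$ with $1/2\le\theta<1$. The second concerns laws that are not regular, such as discrete laws accumulating at the origin. Our sufficient conditions apply to them, but we prove no converse. We expect the answer there to depend on the coincidences $x\lambda_n=x'\lambda_m$ between atoms, and hence on the domain.

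\end{document}
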